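# The number of moments needed to approximate the linear discriminant function

Claude

*Autonomous unpublished manuscript*

## Abstract

For two equiprobable normal populations with a common covariance matrix, the projection of minimum kurtosis is Fisher's discriminant function. In this note we determine how far this property extends to $p$ such populations, in any dimension $d\ge2$, when all the moments up to order $m$ may be used. The loss of a direction is the amount by which its within-groups fraction of the variance exceeds that of Fisher's direction. For $2\le m\le cp$, where $c$ is an absolute constant, we show that the smallest worst-case loss has the exact order $\min\{1,\,p(\log p)^3/m^5\}$. The lower bound holds for every function of the joint moments, and the upper bound is attained by a projection index that generalizes the kurtosis coefficient. Consequently, the order of the moments needed to guarantee a small loss $\varepsilon$ is $\min\{p,\,(p/\varepsilon)^{1/5}(\log p)^{3/5}\}$, up to constant factors.

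*Keywords:* Classification; Kurtosis coefficient; Normal mixtures; Projection pursuit

## 1. Introduction

Peña and Prieto (2000) proved that the discriminant function of Fisher (1936) for two equiprobable normal populations with the same covariance matrix can be found without labels, by minimizing the kurtosis coefficient of the projections. Moments of order four are therefore enough for two populations. With $p$ populations, Fisher's leading direction is the one that minimizes the fraction of the projected variance lying within the groups. It is natural to ask what order of moments is then needed to come close to this minimum.

Kurtosis directions and related scatter matrices have since been used to find clusters and the discriminant subspace (Peña and Prieto, 2001; Tyler et al., 2009), and the two-group estimators are well understood (Radojičić et al., 2021). Knowing the subspace does not, however, rank the directions it contains. The results closest to our question lie at two extremes. At one extreme, moments of order $2p$ determine the common variance of a univariate mixture (Lindsay, 1989), and hence Fisher's direction. When the probabilities are arbitrary, no smaller order determines the variance (Wu and Yang, 2020; see Bui, 2026, for the multivariate case), but the examples use exponentially small probabilities. At the other extreme, the largest number of moments that an equiprobable mixture can share with a single normal distribution is of order $\log p$ (Buhai and Steurer, 2023; Diakonikolas et al., 2025). This fact underlies recent clustering algorithms (Anderson et al., 2024). We know of no earlier determination of the accuracy attainable between these extremes.

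We show that for $p$ equiprobable populations in dimension at least two, and for orders $m$ up to a small multiple of $p$, the best guaranteed accuracy is $\min\{1,p(\log p)^3/m^5\}$, up to absolute constants. This has two implications. First, no coefficient of fixed order, or even of order polylogarithmic in $p$, can do for many populations what the kurtosis does for two, even approximately. Ranking directions requires far more moments than detecting nonnormality. Second, for any fixed accuracy Lindsay's order $2p$ can be reduced to a multiple of $p^{1/5}(\log p)^{3/5}$, and a projection index is enough to achieve this. We also obtain the exact rate when no mean is outlying. All the results refer to population moments, and the constants have not been optimized.

## 2. The model

Let $x\in\mathbb R^d$, $d\ge2$, be a mixture with equal probabilities of $p\ge2$ populations $N(\mu_i,V)$, where the means are different and $V$ is positive definite. Write $\mu=E(x)$ and $B=p^{-1}\sum_i(\mu_i-\mu)(\mu_i-\mu)'$. For $u\neq0$ define

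$$r(u)=\frac{u'Vu}{u'(V+B)u},\qquad \ell(u)=r(u)-\min_{v\ne0} r(v).$$

The loss $\ell(u)$ vanishes exactly on the leading eigenvectors of $V^{-1}B$.

A *rule of order $m$*, $m\ge2$, is any function that assigns a direction to the joint moments of $x$ of order at most $m$. It may depend on $p$ and $d$. We study

$$R(p,m)=\inf_{\text{rules of order }m}\ \sup_{\text{mixtures}}\ \ell(u),$$

where $u$ is the direction chosen by the rule. We write $R_b(p,m)$ when the supremum is restricted to the mixtures satisfying

$$(\mu_i-\mu)'(V+B)^{-1}(\mu_i-\mu)\le4,\qquad i=1,\dots,p. \tag{1}$$

Let $G$ be a standard normal variable, independent of all the others. Let $s_m(u)$ be the supremum of the values $s\ge0$ for which $u'x$ has the same first $m$ moments as $y+\sqrt s\,G$ for some random variable $y$. The upper bounds will be obtained by minimizing the index

$$\gamma_m(u)=\frac{s_m(u)}{\operatorname{Var}(u'x)}, \tag{2}$$

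which depends only on the first $m$ moments of the projection. For $m=2p$, $s_m(u)$ is the quantity that Lindsay (1989) computes as the first root of a determinant of moments.

This index extends the kurtosis criterion. Suppose that $u'x$ is symmetric, with unit variance and kurtosis $\kappa\le3$. Then $y$ must have variance $1-s$, third cumulant zero and fourth cumulant $\kappa-3$. Such a variable exists if and only if $s\le1$ and $2(1-s)^2\ge3-\kappa$, so that

$$\gamma_4(u)=1-\sqrt{(3-\kappa)/2}.$$

For $p=2$ we have $\kappa=3-2(1-r(u))^2$, and thus $\gamma_4=r$. This gives the theorem of Peña and Prieto (2000).

In what follows, $c$ and $C$ are positive absolute constants that may change from line to line. We denote by $P_n$ the real polynomials of degree at most $n$, and by $T_n$ the Chebyshev polynomial of degree $n$. We use two classical inequalities, valid for $f\in P_n$ and $|t|\ge1$:

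$$|f(t)|\le T_n(|t|)\max_{[-1,1]}|f|\le e^{n\sqrt{2(|t|-1)}}\max_{[-1,1]}|f|, \tag{3}$$

$$\max_{[-1,1]}|f|\le(n+1)^2\int_{-1}^1|f|. \tag{4}$$

The first is Chebyshev's extremal property. The second follows by expanding $f$ in Legendre polynomials.

## 3. The accuracy of the directions obtained from moments

We first bound the normal variance that can be hidden in the moments of a discrete distribution. Diakonikolas et al. (2025) compared second and fourth moments of polynomials vanishing at exceptional atoms, in order to separate a discrete distribution from a single normal. We combine this idea with a translation inequality, the simplest case of that of Wang (1997), and with Chebyshev polynomials adapted to the atoms.

**Lemma 1.** *Let $w$ be uniformly distributed on $p\ge2$ numbers $w_1,\dots,w_p$, not necessarily different. Suppose that $w$ has the same first $m\ge2$ moments as $z=y+\sqrt s\,G$, with $s>0$. Then $m<2p$, and*

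$$s\le C\,\frac{p(\log p)^3}{m^5}\,E(w^2). \tag{5}$$

*If $m\ge\log p$, then also*

$$s\le C\,\frac{(\log p)^3}{m^4}\,\max_i w_i^2. \tag{6}$$

**Proof.** As $z$ has a density, $E\,g(w)^2=E\,g(z)^2>0$ for every nonzero polynomial $g$ of degree at most $m/2$. Hence $w$ takes more than $m/2$ different values, and $m<2p$. Note also that $s\le E(w^2)$.

Let $g$ have degree at most $m/4$. A change of variable and the Cauchy–Schwarz inequality give

$$E\,g(z+\tau)^2=E\Big[g(z)^2e^{\tau G/\sqrt s-\tau^2/(2s)}\Big]\le e^{\tau^2/(2s)}\big(E\,g(z)^4\big)^{1/2}.$$

The two extremes involve polynomials in $P_m$, so we may replace $z$ by $w$ in them. The left-hand side is then at least $g(w_j+\tau)^2/p$ for each $j$. Therefore,

$$\max_i|g(w_i)|\le1\ \text{ and }\ |g(w_j+\tau)|=p\quad\Longrightarrow\quad s\le\frac{\tau^2}{2\log p}. \tag{7}$$

Define $\tau_n>0$ by $T_n(1+\tau_n)=p$. Since $1+\tau_n=\cosh(n^{-1}\operatorname{arccosh}p)$ and $\operatorname{arccosh}p\le2\log p$,

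$$\tau_n\le C(\log p/m)^2\qquad\text{if } n\ge m/16\text{ and }m\ge\log p. \tag{8}$$

For $m<4$, (6) follows from $s\le E(w^2)$. For $m\ge4$, rescale so that $w_j=\max_i|w_i|=1$ for some $j$. Then (6) follows from (7) and (8) with $n=\lfloor m/4\rfloor$, $g=T_n$ and $\tau=\tau_n$.

To prove (5) we may assume that $p\le m^5$ and that $m$ exceeds a large absolute constant, since otherwise $s\le E(w^2)$ is enough. Order the values so that $|w_1|\ge\dots\ge|w_p|$, and let $k=\lfloor m/100\rfloor$. As $w$ takes more than $m/2$ values, $w_{k+1}\ne0$. Choose $j\in\{1,\dots,k+1\}$ minimizing $|w_j|e^{j/k}$. Then

$$0<w_j^2\le e^2w_{k+1}^2\le\frac{e^2p}{k+1}E(w^2). \tag{9}$$

Divide all the variables by $w_j$. We then have $w_j=1$, $|w_i|\le1$ for $i\ge j$, and $|w_{j-l}|\ge e^{l/k}\ge1+l/k$ for $1\le l<j$. Let $n=\lfloor m/8\rfloor$ and $\tau=\tau_n$. From (8) and $p\le m^5$ we get $\tau\le1/(2k)$ for large $m$.

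For each $1\le l<j$ we construct a polynomial $q_l$ such that

$$q_l(w_{j-l})=0,\qquad|q_l(1+\tau)|=1,\qquad|q_l|\le1\ \text{ on }[-1,1].$$

Write $\omega=w_{j-l}$. If $\omega<-1$, take $q_l(t)=(t-\omega)/(1+\tau-\omega)$. If $\omega>1$, let $\nu=\lceil5\sqrt{k/l}\,\rceil\ge5$ and

$$q_l(t)=T_\nu\Big(\cos\frac\pi\nu+\beta(t-1-\tau)\Big),\qquad\beta=\frac{\cos(\pi/(2\nu))-\cos(\pi/\nu)}{\omega-1-\tau}.$$

Then $q_l(\omega)=0$ and $q_l(1+\tau)=-1$. As $\omega-1-\tau\ge l/(2k)$, we have $0<\beta\le\pi^2k/(\nu^2l)<2/5$. For $t\in[-1,1]$ it holds that $-5/2\le t-1-\tau\le0$, so the argument of $T_\nu$ lies in $[-1,1]$, as required.

The polynomial $g=T_n\prod_{l<j}q_l$ has degree at most

$$n+\sum_{l=1}^k\big(5\sqrt{k/l}+1\big)\le n+11k\le m/4,$$

and it satisfies the conditions in (7). Returning to the original scale, (7) and (8) give $s\le Cw_j^2(\log p)^3/m^4$. Together with (9), this proves (5). $\square$

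For the lower bounds we need quadrature formulas with equal weights. The next lemma is a version of a result of Kane (2015, Proposition 20); see also Gilboa and Peled (2017). We include a proof because we need the nodes to be different.

**Lemma 2.** *Let $A>0$, and let $\Lambda$ be a linear functional on $P_m$ such that $\Lambda(1)=N$ is a positive integer. Suppose that*

$$\Lambda(f)\ge5m\int_0^\pi f(A\cos\theta)\,d\theta$$

*for every $f\in P_m$ that is nonnegative on $[-A,A]$. Then there are different points $t_1,\dots,t_N\in[-A,A]$ such that $\Lambda(f)=\sum_if(t_i)$ for all $f\in P_m$.*

**Proof.** We may take $A=1$. The functionals $f\mapsto\int_0^\pi f(\cos\theta)\psi(\theta)\,d\theta$, with $\psi\ge0$ continuous, form a convex cone. By the separation theorem, its closure consists of all the functionals that are nonnegative on the polynomials nonnegative on $[-1,1]$. A functional that is strictly positive on all these polynomials except zero is interior to the closure, and so belongs to the cone. Applying this to $\Lambda(f)-4m\int_0^\pi f(\cos\theta)\,d\theta$, we can write

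$$\Lambda(f)=\int_0^\pi f(\cos\theta)\psi(\theta)\,d\theta,\qquad\psi\ge4m.$$

Let $\mathcal K$ be the compact convex set of cosine polynomials $g$ of degree less than $2m$, without constant term, that satisfy $|g|\le3m$. For $g\in\mathcal K$, the function $H_g(\theta)=\int_0^\theta(\psi-g)$ increases from $0$ to $N$ on $[0,\pi]$, with slope at least $m$. Define

$$\theta_i=H_g^{-1}(i-\tfrac12),\quad i=1,\dots,N,\qquad e_g(\theta)=\#\{i:\theta_i\le\theta\}-H_g(\theta).$$

Then $|e_g|\le1/2$, $e_g(0)=e_g(\pi)=0$, and $g\mapsto e_g$ is continuous into $L^1$.

Extend $e_g$ to an odd $2\pi$-periodic function. Let $\tilde e_g=2\sigma_{2m-1}e_g-\sigma_{m-1}e_g$, where $\sigma_n$ is the Fejér mean of degree $n$. This sine polynomial has degree less than $2m$, is bounded by $3/2$, and has the same Fourier coefficients as $e_g$ up to order $m$. Bernstein's inequality gives $|\tilde e_g'|\le3m$. Thus $g\mapsto\tilde e_g'$ maps $\mathcal K$ continuously into itself, and by Brouwer's theorem it has a fixed point $g$.

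For this $g$ and $\phi(\theta)=f(\cos\theta)$, $f\in P_m$, integration by parts on $[0,\pi]$ yields

$$\sum_i\phi(\theta_i)-\int\phi\,(\psi-g)=-\int\phi'e_g=-\int\phi'\tilde e_g=\int\phi\,g.$$

Hence the points $t_i=\cos\theta_i$ have the required property. $\square$

We now show that Lemma 1 is sharp. The construction uses a density that accumulates more mass near its endpoints than the arcsine density does. This produces the factor $(\log N)^3$ even when the number of points $N$ is only a multiple of $m$.

**Lemma 3.** *There is an absolute integer $C_0\ge4$ with the following property. Let $m\ge2$, $N$ and $q$ be integers with $C_0m\le N\le e^m$ and $q\ge N$, and let*

$$s=\frac{(\log N)^3}{(20m)^4}.$$

*Then there are $q$ different numbers $a_i$ and $q$ different numbers $b_i$, all in $[-1.1,1.1]$, such that $\sum_ib_i=0$, $N/2\le\sum_ib_i^2\le N$, and*

$$\sum_{i=1}^qf(a_i)=\sum_{i=1}^qE\,f(b_i+\sqrt s\,G)\qquad\text{for all }f\in P_m. \tag{10}$$

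**Proof.** Let $L=\log N$, so that $2\le L\le m$. Let $h=(L/(10m))^2\le0.01$ and $A=1+h$. Then $\sqrt s=h/(4\sqrt L)\le h$. Let $Y$ have density proportional to $(1-t^2)^{-3/4}$ on $(-1,1)$, for which $E(Y)=0$ and $E(Y^2)=2/3$. Put $Z=Y+\sqrt s\,G$.

We first prove that, if $C_0$ is large enough, every $f\in P_m$ that is nonnegative on $[-A,A]$ satisfies

$$N\,E f(Z)\ge5m\int_0^\pi f(A\cos\theta)\,d\theta. \tag{11}$$

We compare both sides with

$$J=\int_{-1}^1f(t)(A-|t|)^{-3/4}dt.$$

For the right-hand side, consider the polynomial $K(t)=(1-T_m(t))/(m^2(1-t))$, of degree $m-1$. It satisfies $K\ge1$ on $[1,\infty)$, because $T_m$ is convex there and $T_m'(1)=m^2$. On $[-1,1]$ we have $0\le K\le1$, and

$$K(t)(A-|t|)\le K(t)(1-t)+h\le2/m^2+h\le(L/m)^2.$$

Therefore $K\le K^{3/4}\le(L/m)^{3/2}(A-|t|)^{-3/4}$ on that interval. Applying (3) and (4) to $fK\in P_{2m-1}$, we obtain for $1\le t\le A$

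$$f(t)\le f(t)K(t)\le e^{2m\sqrt{2h}}\,(2m)^2(L/m)^{3/2}J\le4N^{0.3}m^{1/2}L^{3/2}J. \tag{12}$$

By symmetry, the same bound for $f$ holds on $[-A,-1]$. The weight $(A^2-t^2)^{-1/2}$ is at most $(A-|t|)^{-3/4}$ on $[-1,1]$, and its integral over $1\le|t|\le A$ is at most $4\sqrt h=0.4L/m$. As $N^{0.3}L^{5/2}\le CN^{1/2}$ and $N\ge m$,

$$\int_0^\pi f(A\cos\theta)\,d\theta=\int_{-A}^A\frac{f(t)\,dt}{\sqrt{A^2-t^2}}\le\Big(1+\frac{2N^{0.3}L^{5/2}}{m^{1/2}}\Big)J\le C\sqrt{N/m}\;J. \tag{13}$$

For the left-hand side, note that if $0\le t\le1$ and $t-\sqrt s\le y\le t$, then $1-y^2\le2(A-t)$. Restricting the convolution to these values of $y$, and using symmetry, we see that the density of $Z$ is at least $c(A-|t|)^{-3/4}$ on $[-1,1]$. Hence

$$E\big[f(Z);\,|Z|\le A\big]\ge cJ.$$

It remains to bound the contribution of $|Z|>A$, where $f$ may be negative. From (4) and (12), $\max_{[-A,A]}f\le CN^2J$. If $|Z|>A$, then $|G|=4\sqrt L\,\xi$ with $\xi>1$, and $|Z|/A\le1+h\xi$. Moreover, $m\sqrt{2h\xi}\le4L\xi^2=G^2/4$. Using (3) on the interval $[-A,A]$,

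$$E\big[|f(Z)|;\,|Z|>A\big]\le CN^2J\,E\big[e^{G^2/4};\,|G|>4\sqrt L\big]\le CN^{-2}J.$$

For large $C_0$ it follows that $Ef(Z)\ge cJ$. By (13),

$$N\,Ef(Z)\ge c\,m\sqrt{N/m}\int_0^\pi f(A\cos\theta)\,d\theta,$$

which gives (11) when $C_0$ is large enough.

We now choose the points. The density of $Y$ is at least $c(1-t^2)^{-1/2}$, so for large $C_0$ Lemma 2 applies on $[-1,1]$ to $f\mapsto N\,Ef(Y)$. It gives different points $b_1,\dots,b_N$ with $\sum_{i\le N}f(b_i)=N\,Ef(Y)$ for all $f\in P_m$. In particular, their sum is zero and the sum of their squares is $2N/3$. Complete the list with $q-N$ new different points, as close to zero as we wish.

For a new point $b_i$, we have $Ef(b_i+\sqrt s\,G)\ge0$ whenever $f\in P_m$ is nonnegative on $[-A,A]$. Indeed, the Gauss–Hermite formula with $m$ nodes computes this expectation exactly. It has positive weights and nodes in $[-2\sqrt m,2\sqrt m]$, while $2\sqrt{ms}\le1/200$.

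Since $t\mapsto Ef(t+\sqrt s\,G)$ belongs to $P_m$, the first $N$ terms on the right-hand side of (10) add up to $N\,Ef(Z)$. By (11), the whole right-hand side is a functional satisfying the hypotheses of Lemma 2 on $[-A,A]$, with $\Lambda(1)=q$. This provides the points $a_i$. Finally, subtract the common mean of the two lists from all the points. This preserves (10), and the stated bounds hold if the new points were close enough to zero. $\square$

**Lemma 4.** *Let $m$, $N$ and $s$ be as in Lemma 3, and let $p\ge2N$. Then*

$$R(p,m)\ge\frac14\,\frac{s}{s+2N/p}. \tag{14}$$

*If $N=\lfloor p/2\rfloor$, the same bound holds for $R_b(p,m)$.*

**Proof.** Apply Lemma 3 with $q_1=\lfloor p/2\rfloor$ and with $q_2=\lceil p/2\rceil$, obtaining points $a_{ij}$ and $b_{ij}$, for $i\le q_j$ and $j=1,2$. For $\delta,\rho>0$, consider the two mixtures of $p$ populations with the following means and covariance matrices:

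$$\begin{aligned}\text{I:}\quad&(a_{ij},j,0,\dots,0)',&&V=\operatorname{diag}(\delta,\rho,1,\dots,1),\\ \text{II:}\quad&(b_{ij},j,0,\dots,0)',&&V=\operatorname{diag}(s+\delta,\rho,1,\dots,1).\end{aligned}$$

In each mixture the means are different. Conditionally on $j$ the coordinates are independent, and by (10) they have the same first $m$ moments under I and II. Thus the two mixtures have the same joint moments up to order $m$, and any rule of order $m$ returns the same direction $u$ for both.

For each $j$ the first coordinates of the means add up to zero, so the common matrix $S=V+B$ is diagonal. Hence, in both mixtures, $r(u)$ is the average of the values of $r$ on the coordinate axes, with the same weights $\pi_k=u_k^2S_{kk}/u'Su$.

Let $v=p^{-1}\sum_{ij}b_{ij}^2$, so that $N/p\le v\le2N/p$. On the first axis, $r$ takes the values

$$r_{\rm I}=\frac\delta{v+s+\delta},\qquad r_{\rm II}=\frac{s+\delta}{v+s+\delta}.$$

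Choose $\rho$ so that the value on the second axis is $(r_{\rm I}+r_{\rm II})/2$. On the remaining axes $r=1$. Fisher's direction is then the first axis in I and the second axis in II. With $\Delta=r_{\rm II}-r_{\rm I}$, the loss of $u$ is at least $(1-\pi_1)\Delta/2$ in I and at least $\pi_1\Delta/2$ in II. One of these is at least $\Delta/4$, and (14) follows on letting $\delta\to0$.

If $N=\lfloor p/2\rfloor$, the left-hand side of (1) is at most

$$1.21/v+q_2/q_1\le1.21(2+1/N)+1+1/N<4$$

in both mixtures, proving the last assertion. $\square$

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for $p$ equiprobable normal populations with a common covariance matrix in dimension $d\ge2$, and for $2\le m\le cp$,*

$$c\min\Big\{1,\frac{p(\log p)^3}{m^5}\Big\}\le R(p,m)\le C\min\Big\{1,\frac{p(\log p)^3}{m^5}\Big\}.$$

*The upper bound holds for all $m\ge2$ and is achieved by minimizing the index (2), which satisfies, in every direction,*

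$$0\le\gamma_m(u)-r(u)\le C\,\frac{p(\log p)^3}{m^5}. \tag{15}$$

**Proof.** We may assume that $\mu=0$. The projection $u'x$ is distributed as $w+\sqrt{u'Vu}\,G$, with $w$ uniform on the numbers $u'\mu_i$. Hence $s_m(u)\ge u'Vu$.

Suppose that $u'x$ has the same first $m$ moments as $y+\sqrt s\,G$, with $s>u'Vu$. Subtracting cumulants, we see that $w$ has the same first $m$ moments as $y+\sqrt{s-u'Vu}\,G$. As $E(w^2)\le\operatorname{Var}(u'x)$, (5) gives (15).

If $u^*$ is Fisher's direction and $u$ minimizes $\gamma_m$ to within $\eta>0$, then

$$r(u)\le\gamma_m(u)\le\gamma_m(u^*)+\eta\le r(u^*)+C\,p(\log p)^3/m^5+\eta.$$

Since $\eta$ is arbitrary and $\ell\le1$, the upper bound follows.

For the lower bound, fix an integer $m_0\ge2$ such that $C_0n\le e^n$ for all $n\ge m_0$. Let $m'=\max\{m,m_0\}\le m_0m$ and $N=C_0m'$. If $m\le p/(2C_0m_0)$, then $p\ge2N$, and Lemma 4 with $m'$ in place of $m$ gives

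$$R(p,m)\ge R(p,m')\ge\frac14\,\frac t{1+t},\qquad t=\frac{p(\log N)^3}{2N(20m')^4}\ge c\,\frac{p(\log(2m))^3}{m^5}. \tag{16}$$

Considering separately the cases $2m\ge p^{1/6}$ and $2m<p^{1/6}$, we obtain

$$t\ge c\min\big\{p(\log p)^3/m^5,\ p^{1/6}\big\}, \tag{17}$$

and the result follows. $\square$

**Corollary 1.** *There is an absolute constant $\varepsilon_0>0$ such that, for all $p\ge2$, $d\ge2$ and $0<\varepsilon\le\varepsilon_0$, the least order $m\ge2$ with $R(p,m)\le\varepsilon$ is within absolute constant factors of*

$$\min\big\{p,\ (p/\varepsilon)^{1/5}(\log p)^{3/5}\big\}.$$

*Moreover, as $p\to\infty$, we have $R(p,m)\to0$ if $m^5/(p(\log p)^3)\to\infty$, and $\liminf R(p,m)\ge1/4$ if $m^5/(p(\log p)^3)\to0$.*

**Proof.** For $m\ge2p$, the first assertion of Lemma 1 gives $\gamma_m=r$, and so $R(p,m)=0$, which is Lindsay's result. Together with the upper bound in Theorem 1, this shows that the stated order is sufficient.

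Conversely, let $c$ be the constant in Theorem 1 and take $\varepsilon_0=c/2$. If $R(p,m)\le\varepsilon$, then either $m>cp$ or $c\,p(\log p)^3/m^5\le\varepsilon$. The two limits follow from (15), and from (16) and (17), respectively. $\square$

When $m$ is much smaller than $p$, the examples in Theorem 1 have a multiple of $m$ outlying means, with the remaining means near the centre. We close by giving the exact rate when outlying means are excluded.

**Corollary 2.** *There are absolute constants $c,C>0$ such that, for $d\ge2$ and $\max\{2,\log p\}\le m\le cp$,*

$$c\,\frac{(\log p)^3}{m^4}\le R_b(p,m)\le C\,\frac{(\log p)^3}{m^4}.$$

*The upper bound is again achieved by minimizing $\gamma_m$.*

**Proof.** By the Cauchy–Schwarz inequality, (1) implies $(u'(\mu_i-\mu))^2\le4\operatorname{Var}(u'x)$. The upper bound follows as in Theorem 1, using (6) instead of (5).

For the lower bound take $N=\lfloor p/2\rfloor$, which satisfies $C_0m\le N\le e^m$ if $c$ is small enough. As $s=(\log N)^3/(20m)^4\le1$, Lemma 4 gives $R_b(p,m)\ge s/8\ge c(\log p)^3/m^4$. $\square$
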